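# SEQUENTIAL BARYCENTER PRIORS AND THE DUBINS–FREEDMAN CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill and Monticino conjectured that a sequential barycenter prior is a Dubins–Freedman prior only when it is the unit mass at the uniform distribution. This article determines all coincidences between the two constructions. The conjecture fails for an explicit family of random point masses, and holds in every other case. Moreover, one Borel set is null for every Dubins–Freedman prior and, together with the uniform distribution, carries every sequential barycenter prior on continuous distributions. Examples show the limits of these results. Singularity can fail for discrete priors, and new coincidences appear among continuous priors once the Dubins–Freedman construction may choose a random number of points at each step. The latter are classified when the base measure has a nonzero absolutely continuous part.

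## 1. Introduction.

This article determines how far the sequential barycenter array (SBA) construction of Hill and Monticino (1998) differs from the construction of Dubins and Freedman (1967). The first chooses the mean of a distribution according to a measure $\mu_0$, and its successive conditional means according to rescaled copies of a measure $\mu$. This gives a prior $B_{(\mu_0,\mu)}$. The second chooses successive points on the graph of the distribution function according to rescaled copies of a measure $\nu$, and gives a prior $P_\nu$.

When $\mu_0=\mu=\delta_{1/2}$, the SBA prior is the unit mass at the uniform distribution, which is also a Dubins–Freedman prior. Hill and Monticino conjectured (Remark after Example 3.3) that there is no other coincidence. They verified this for $\mu_0=\mu=\delta_z$, $0<z<1$, and for $\mu_0=\mu=\frac12\delta_0+\frac12\delta_{1/2}$ (Examples 3.4 and 3.5). The first of these priors is deterministic, and the second generates only finitely supported measures. Later work on SBA priors (e.g., Valdes (2002) and Jara and Sing-Long (2025)) concerns finite arrays and approximation, and the conjecture appears to have remained open.

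Theorem 4.6 below settles it for all $\mu_0$, $\mu$ and $\nu$. There are counterexamples, and all of them are random point masses. For SBA priors on continuous distributions, Theorem 4.5 gives the largest possible separation. Unless such a prior has an atom at the uniform distribution, it is singular to every mixture of Dubins–Freedman priors. No moment or smoothness conditions are imposed on the base measures.

These conclusions depend on the Dubins–Freedman construction choosing exactly one point at each step. Example 5.5 gives an SBA prior, whose support consists of all distributions with mean $\frac12$, which is obtained by allowing finitely many further points with arbitrarily small probability.

The proof of singularity examines a distribution near its own mean. Under a continuous SBA prior with $\mu$ not a point mass, the masses just to the left and right of the mean are typically of very different sizes, and this happens only on a Lebesgue-null set of points. Under a continuous Dubins–Freedman prior with nonconstant mean, resampling a distant interval moves the mean in an absolutely continuous way, so the mean avoids such null sets. The remaining cases are handled by the behavior at $0$ and $1$.

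Several ingredients have precedents. Allaart and Mauldin (2009) used the ergodic theorem to prove singularity between Dubins–Freedman priors whose base measures lie on one vertical line. Conditioning on the outside of a set, and asking whether the center of mass can still move, follows the rigidity and tolerance viewpoint of Ghosh and Peres (2017). The auxiliary Lemma 4.4 is a variant of the density theorems of Fill and Janson (2000), Liu (2001) and Leckey (2019), and is proved in the form needed here.

Section 2 describes the constructions, and Section 3 studies SBA measures locally. Section 4 contains the two main theorems. Section 5 applies the method to Pólya trees and to constructions with more than two pieces.

## 2. The Two Constructions.

Let $\mathcal P$ be the set of probability measures on $[0,1]$, with the weak* topology. A **prior** is a Borel probability on $\mathcal P$. A measure is identified with its distribution function $F$. The mass of an interval $I$ is written $F(I)$, its length $|I|$, and the mean of $F$ is $b(F)$. Lebesgue measure is $\lambda$.

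Let $\mathcal H\subset\mathcal P$ be the set of increasing homeomorphisms of $[0,1]$. For $F\in\mathcal H$, the **shape** $F_I$ is the conditional distribution on $I$, carried to $[0,1]$ by the increasing affine map.

The following restates Hill and Monticino (1998, Definition 3.1).

**Definition 2.1.** Let $\mu_0$ and $\mu$ be probabilities on $[0,1]$ and $[0,1)$. The **SBA prior** $B_{(\mu_0,\mu)}$ is the law of the following random $F$. Choose the mean $m$ according to $\mu_0$. If $m\in\{0,1\}$, then $F=\delta_m$. Otherwise $[0,1]$ is the **cell** of generation $0$, with barycenter $m$.

Given a cell with barycenter $c$, let $I,I'$ be the two closed intervals into which $c$ divides it, and call $c$ their **inner endpoint**. Draw new independent **variables** $\xi_I,\xi_{I'}$ with law $\mu$. If either is $0$, the whole mass of the cell is placed at $c$. Otherwise $I$ and $I'$ are cells of the next generation. Their barycenters lie at distances $\xi_I|I|$ and $\xi_{I'}|I'|$ from $c$, and they share the mass of their parent so that

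$$F(I)\,\xi_I\,|I|=F(I')\,\xi_{I'}\,|I'|. \tag{2.1}$$

Call $(\mu_0,\mu)$ **proper** if both measures are carried by $(0,1)$. By Hill and Monticino (1998, Theorem 3.6), this holds if and only if $F$ is almost surely continuous. In that case every cell has positive mass, and the expected sum of the squared lengths of the cells of generation $n$ decreases geometrically. Hence the largest length tends to $0$, and $F\in\mathcal H$ almost surely.

Two consequences of the definition will be used repeatedly for proper pairs. First, the variables of the cells strictly inside a cell $I$ do not affect the distribution function off $I$. Second, for $I\ne[0,1]$, let the **oriented shape** $\tilde F_I$ be $F_I$, reflected if necessary so that the inner endpoint corresponds to $0$. Then $\tilde F_I$ is a function of $\xi_I$ and the variables inside $I$. It has law $B_{(\mu,\mu)}$ and mean $\xi_I$.

The cells and variables are Borel functions of $F\in\mathcal H$.

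**Example 2.2.** For $m,z\in(0,1)$, the prior $B_{(\delta_m,\delta_z)}$ is the unit mass at some $F_{m,z}\in\mathcal H$. Let $\mathcal D$ be the Borel set of all these distributions. *Two members of $\mathcal D$ which agree near $0$, or near $1$, are equal.*

Indeed, by (2.1), the leftmost cell of generation $n+1$ has length $m(1-z)^n$ and mass $(1-m)z^n$. Thus

$$\lim_{x\downarrow0}\frac{\log F_{m,z}(x)}{\log x}=\frac{\log z}{\log(1-z)},$$

which is strictly monotone in $z$. Also, for $0<x\le m$, $F_{m,z}(x)=(1-m)H_z(x/m)$, where $H_z\in\mathcal H$ depends only on $z$. This is strictly decreasing in $m$. The statement at $1$ follows by reflection.

For $(x,y)\in[0,1]^2$, let $F_0*_{x,y}F_1$ be the mixture, with weights $y$ and $1-y$, of the image of $F_0$ under $t\mapsto xt$ and the image of $F_1$ under $t\mapsto x+(1-x)t$.

**Definition 2.3.** Let $\nu$ be a probability on $[0,1]^2$ giving no mass to $(0,0)$ or $(1,1)$. The **Dubins–Freedman prior** $P_\nu$ is the unique prior for which

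$$F\overset d=F_0*_{X,Y}F_1, \tag{2.2}$$

where $F,F_0,F_1$ have that law, $(X,Y)$ has law $\nu$, and $F_0,F_1,(X,Y)$ are independent.

The two excluded corners would only postpone a step of the construction. Give $\mathcal P$ the metric $\int_0^1|F-F'|\,dx$. In the associated Wasserstein metric on priors, the right side of (2.2) defines a contraction with constant $E[XY+(1-X)(1-Y)]<1$. Its iterates therefore converge to $P_\nu$ from any starting point.

**Lemma 2.4.**

(i) *If a nonempty closed subset of $\mathcal P$ is stable under $*_{x,y}$ for $\nu$-almost all $(x,y)$, then it carries $P_\nu$.*

(ii) *If $P_\nu(\mathcal H)>0$, then $P_\nu(\mathcal H)=1$ and $\nu((0,1)^2)=1$.*

*Proof.* For (i), start the iteration in the given set. For (ii), $F_0*_{X,Y}F_1\in\mathcal H$ exactly when $(X,Y)\in(0,1)^2$ and $F_0,F_1\in\mathcal H$. So $P_\nu(\mathcal H)=\nu((0,1)^2)P_\nu(\mathcal H)^2$. □

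**Example 2.5.** Let $0<m<1$. If $F_0$ and $F_1$ have mean $m$, then $F_0*_{x,y}F_1$ has mean $m$ if and only if

$$(1-m)\,x(1-y)=m\,y(1-x). \tag{2.3}$$

By (2.2) and Lemma 2.4 (i), $b(F)=m$ for $P_\nu$-almost all $F$ exactly when $\nu$ is carried by this curve. Thus having a prescribed mean does not by itself distinguish the two constructions. (For the moments of the mean under a general $P_\nu$, see Allaart (2003).)

The next definition allows more than two pieces, as in the random recursive constructions of Mauldin and Williams (1986).

**Definition 2.6.** A **scheme** is a random family $(J_i,p_i)_{0\le i<N}$, with $2\le N\le\infty$. The $J_i\subset[0,1]$ are nondegenerate closed intervals with disjoint interiors, $p_i>0$, and $\sum p_i=1$.

A prior $\Pi$ carried by $\mathcal H$ is **self-similar** if some scheme has the following property. When $F_0,F_1,\dots$ are iid with law $\Pi$ and independent of the scheme, the distribution $F$ with $F(J_i)=p_i$ and $F_{J_i}=F_i$ for $i<N$ again has law $\Pi$.

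The scheme determines $\Pi$, by the same contraction argument. A Dubins–Freedman prior carried by $\mathcal H$ is self-similar with $N=2$.

## 3. Lopsided Points.

Throughout this section, $(\mu_0,\mu)$ is proper and the random $F$ has law $B_{(\mu_0,\mu)}$.

**Definition 3.1.** For $G\in\mathcal H$, $0<x<1$ and $r>0$, let

$$\psi_G(x,r)=\frac{\min\{G([x-r,x]),\,G([x,x+r])\}}{\max\{G([x-r,x]),\,G([x,x+r])\}}\in(0,1].$$

The point $x$ is **lopsided** for $G$ if

$$\liminf_{T\to\infty}\frac1T\int_0^T\psi_G(x,e^{-t})\,dt=0.$$

The set of lopsided points is $L(G)$.

The condition is jointly Borel in $(G,x)$ and depends only on $G$ near $x$. At an interior point of an interval, it is preserved on passing to the shape or its reflection.

The next proof uses the Kolmogorov–Rogozin inequality (Rogozin (1961)). Let $Q(Z,h)=\sup_aP[a\le Z\le a+h]$. There is an absolute constant $C$ such that, for independent $Z_j$ and $0<\delta\le h$,

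$$Q\Big(\sum_jZ_j,\,h\Big)\le \frac{Ch}{\delta}\Big(\sum_j\big(1-Q(Z_j,\delta)\big)\Big)^{-1/2}. \tag{3.1}$$

**Proposition 3.2.** *If $\mu$ is not a point mass, then almost surely the barycenter of every cell is lopsided.*

*Proof.* Since oriented shapes have law $B_{(\mu,\mu)}$, it suffices to treat $m=b(F)$. Let $[m,1]=A_1\supset A_2\supset\cdots$ be the cells with left endpoint $m$, and for $n\ge2$ let $C_n$ be the sibling of $A_n$.

Let $\mathcal G$ be generated by $m$, all the $\xi_{A_n}$, and the variables of all cells contained in $[0,m]$. Then $F(A_1)$, the restriction of $F$ to $[0,m]$, and the lengths $|A_n|,|C_n|$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\xi_{C_n}$ are still iid with law $\mu$. By (2.1),

$$Z_n:=\log\frac{F(A_{n-1})}{F(A_n)}=\log\Big(1+\frac{c_n}{\xi_{C_n}}\Big),\qquad c_n=\frac{\xi_{A_n}|A_n|}{|C_n|}.$$

For $n\ge3$, $c_n=\xi_{A_n}(1-\xi_{A_{n-1}})/\xi_{A_{n-1}}$. Hence $c_3,c_5,\dots$ are iid, and some compact $\Gamma\subset(0,\infty)$ almost surely contains infinitely many $c_n$.

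Choose $0<s<s'<1$ and $\eta>0$ with $\mu((0,s])\ge\eta$ and $\mu([s',1))\ge\eta$. Choose $\delta>0$ smaller than

$$\min_{c\in\Gamma}\big(\log(1+c/s)-\log(1+c/s')\big).$$

Conditionally on $\mathcal G$, $Q(Z_n,\delta)\le1-\eta$ whenever $c_n\in\Gamma$.

For $r\le|A_1|$, define the $\mathcal G$-measurable index $n=n(r)$ by $|A_{n+1}|<r\le|A_n|$. Then

$$\log F([m,m+r])=\log F(A_1)-\sum_{j=2}^{n}Z_j+\log F_{A_n}\big(r/|A_n|\big).$$

Given $\mathcal G$, the last term is independent of $Z_2,\dots,Z_n$, since it involves only the variables of cells contained in $A_n$. Adding an independent term does not increase $Q$.

As $r\downarrow0$, $n(r)\to\infty$. Since $F([m-r,m])$ is $\mathcal G$-measurable, (3.1) gives

$$P[\psi_F(m,r)\ge\epsilon\mid\mathcal G]\to0\quad\text{a.s., for every }\epsilon>0.$$

Thus $E[\psi_F(m,r)]\to0$, and Fatou's lemma shows that $m\in L(F)$ almost surely. □

**Proposition 3.3.** *Almost surely, $\lambda(L(F))=0$.*

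*Proof.* Let $U$ be uniform and independent of $F$. For $n\ge1$, let $I_n$ be the cell of generation $n$ containing $U$, and let $G_n=\tilde F_{I_n}$. Let $V_n|I_n|$ be the distance from $U$ to the inner endpoint of $I_n$.

Given all variables of generations less than $n$ and the identity of $I_n$, the point $U$ is uniform in $I_n$ and independent of the remaining variables. So $(G_n,V_n)$ has law $B_{(\mu,\mu)}\times\lambda$ for every $n$. Moreover, $(G_{n+1},V_{n+1})$ is a fixed Borel function of $(G_n,V_n)$. The sequence is therefore stationary.

Let $d_n$ be the distance from $U$ to the boundary of $I_n$. Almost surely $d_n>0$ and $d_n\downarrow0$. By scaling,

$$g_n=\min\Big\{1,\int_{d_{n+1}}^{d_n}\psi_F(U,r)\,\frac{dr}r\Big\}$$

is a fixed function of $(G_n,V_n)$. By Birkhoff's theorem, $n^{-1}\sum_{j<n}g_j$ converges almost surely and in $L^1$ to an invariant variable $\gamma$. For every $n$, $E[g_n;\gamma=0]=E[\gamma;\gamma=0]=0$. But the $g_n$ cannot all vanish, because $\psi_F>0$ and $d_n\downarrow0$. Hence $\gamma>0$ almost surely.

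There are $2^n$ cells of generation $n$, so $P[d_n<4^{-n}]\le2^{1-n}$. By Borel–Cantelli, $d_n\ge4^{-n}$ for all large $n$, and then

$$\int_0^{n\log4}\psi_F(U,e^{-t})\,dt\ge\sum_{j<n}g_j.$$

The lower limit in Definition 3.1 is thus at least $\gamma/\log4>0$. Fubini's theorem completes the proof. □

Call $G\in\mathcal H$ **steep at $0$** if $G(r)/r\to\infty$ as $r\downarrow0$, and **steep at $1$** if $(1-G(1-r))/r\to\infty$.

**Lemma 3.4.** *Almost surely, $F$ is steep at both endpoints or at neither.*

*Proof.* For each $n$, steepness at an endpoint is determined by the shape of the cell of generation $n$ containing that endpoint. By Kolmogorov's zero-one law, each of the two events has probability $0$ or $1$. They are the events that $\tilde F_{[0,m]}$ and $\tilde F_{[m,1]}$, respectively, are steep at $1$. These oriented shapes have the same law. □

## 4. Singularity and Coincidence.

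**Definition 4.1.** Let $\mathcal S$ be the Borel set of all $F\in\mathcal H\setminus\{\lambda\}$ such that

(a) $F$ is steep at both endpoints or at neither; and

(b) either $F\in\mathcal D$, or else $b(F)\in L(F)$ and $\lambda(L(F))=0$.

This set does not depend on any base measure. The next result gives a general condition for a prior to avoid it.

**Proposition 4.2.** *Let $F$ be a random element of $\mathcal H$, and let $J_0,J_1\subset[0,1]$ be random nondegenerate closed intervals with disjoint interiors. Suppose that for $i=0,1$ there is a $\sigma$-field $\mathcal G_i$ such that*

(i) *$J_i$ and the values of $F$ off $J_i$ are $\mathcal G_i$-measurable;*

(ii) *the conditional law of $b(F)$ given $\mathcal G_i$ is almost surely absolutely continuous.*

*Then $P[F\in\mathcal S]=0$.*

*Proof.* Work under a regular conditional distribution given $\mathcal G_i$. Then $J_i$ and the values of $F$ off $J_i$ are fixed. Since lopsidedness is local, the set $L(F)\setminus J_i$ is fixed too. If this set is Lebesgue-null, then by (ii) $b(F)$ almost surely avoids it. Also, $b(F)$ almost surely avoids the endpoints of $J_i$.

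Consequently, on the event $\{b(F)\in L(F),\ \lambda(L(F))=0\}$, the mean is almost surely interior to both $J_0$ and $J_1$. That event is therefore null.

Next, $J_0$ omits a neighborhood of $0$ or of $1$. By Example 2.2, at most one member of $\mathcal D$ has the given values off $J_0$. By (ii), $b(F)$ equals the mean of that member with conditional probability $0$. So $P[F\in\mathcal D]=0$. □

**Corollary 4.3.** *If $\Pi$ is self-similar and the mean is not almost surely constant under $\Pi$, then $\Pi(\mathcal S)=0$.*

*Proof.* Build $F$ as in Definition 2.6, and let $R_i=p_i|J_i|$. Then

$$b(F)=A+R_0\,b(F_0)+R_1\,b(F_1),$$

where $0\le A\le1$, $R_0+R_1<1$, and $(A,R_0,R_1)$ is independent of $(F_0,F_1)$. By Lemma 4.4 below, the law of the mean is absolutely continuous.

Let $\mathcal G_i$ be generated by the scheme and all $F_j$ with $j\ne i$. Given $\mathcal G_i$, $b(F)$ is a nonconstant affine function of $b(F_i)$. So Proposition 4.2 applies. □

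**Lemma 4.4.** *Let $(A,R_0,R_1)$ be random, with $0\le A\le1$, $R_0,R_1>0$ and $R_0+R_1<1$. Suppose $Z$ takes values in $[0,1]$, is not almost surely constant, and satisfies*

$$Z\overset d=A+R_0Z_0+R_1Z_1, \tag{4.1}$$

*where $Z_0,Z_1$ are iid copies of $Z$ independent of $(A,R_0,R_1)$. Then the law of $Z$ is absolutely continuous.*

*Proof.* Let $\sigma$ be the mass of the singular part of that law. If either $Z_i$ is drawn from the absolutely continuous part, the right side of (4.1) is absolutely continuous. Hence $\sigma\le\sigma^2$, and it suffices to prove $\sigma<1$.

Attach iid copies $(A_w,R_{w0},R_{w1})$ of the triple to the finite binary words $w$. Put $\rho_\emptyset=1$ and $\rho_{wi}=\rho_wR_{wi}$. Since $E[R_0+R_1]<1$, $\sum_w\rho_w$ is almost surely finite. Iterating (4.1), one may take $Z=\sum_w\rho_wA_w$. The terms whose indices begin with $v$ sum to $\rho_vZ_v$, where $Z_v$ is a copy of $Z$ depending only on the triples with those indices.

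Let $W$ be the set of words, including the empty word, made of the blocks $00$ and $01$. No word $w1$ with $w\in W$ is a prefix of another. Let $\mathcal G$ be generated by the triples whose indices begin with none of these words. The weights $\rho_{w1}$ are $\mathcal G$-measurable, while the $Z_{w1}$ are iid and independent of $\mathcal G$. If $\varphi$ is the characteristic function of $Z$, it follows that

$$\big|E[e^{isZ}\mid\mathcal G]\big|\le\prod_{w\in W}|\varphi(s\rho_{w1})|. \tag{4.2}$$

Call $w\in W$ *good* if $R_{w0},R_{w1},R_{w00},R_{w01}\ge\delta$. These events are independent and belong to $\mathcal G$. Fix $\delta\in(0,1)$ so that their common probability $p$ exceeds $\frac12$.

Regard $W$ as a binary tree. With positive probability there is an infinite ray of good words starting at the root. On that event, the words lying on such rays form a Galton–Watson tree with bounded offspring, no deaths, and mean $2p$ (Athreya and Ney (1972, Chapter I)). So the number of them with $n$ blocks is at least $c(2p)^n$, for a random $c>0$.

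Since $Z$ is not constant, there is an $s_0>0$ with $|\varphi(s)|<1$ for $0<|s|\le s_0$. Let $\theta<1$ be the maximum of $|\varphi|$ on $[\delta^3s_0,s_0]$. Given $|s|>s_0$, put $r=s_0/|s|$. On each good ray, take the first $w$ with $\rho_w\le r$. Then

$$\delta^3r\le\rho_{w1}\le r,$$

and $w$ has at least $n=\lfloor\log r/\log\delta^2\rfloor$ blocks. Rays through different words with $n$ blocks give different $w$.

Hence at least $c'|s|^\beta$ factors in (4.2) are at most $\theta$, where $c'>0$ and $\beta=\log(2p)/\log\delta^{-2}>0$. With positive probability, the conditional characteristic function is therefore integrable and the conditional law has a density. Thus $\sigma<1$. □

**Theorem 4.5.**

(i) *$P_\nu(\mathcal S)=0$ for every $\nu$.*

(ii) *$B_{(\mu_0,\mu)}(\mathcal S\cup\{\lambda\})=1$ for every proper pair.*

*In particular, if $(\mu_0,\mu)$ is proper, and either $\mu\neq\delta_{1/2}$ or $\mu_0(\{\frac12\})=0$, then $B_{(\mu_0,\mu)}$ is singular to every mixture of Dubins–Freedman priors.*

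*Proof.* (i) By Lemma 2.4 (ii) and Corollary 4.3, assume that $P_\nu$ is carried by $\mathcal H$, that $\nu$ is carried by the open square, and that the mean is a constant $m\in(0,1)$. Then $(X,Y)$ satisfies (2.3) almost surely.

If $m=\frac12$, then $Y=X$. So $P_\nu$ is the unit mass at $\lambda$, which is not in $\mathcal S$.

If $m<\frac12$, then $Y>X$. By Lemma 2.4 (i), almost surely $F(x)\ge x$ for all $x\in[0,1]$. Hence $F$ is not steep at $1$, and

$$D(F):=\liminf_{r\downarrow0}F(r)/r\ge1.$$

By (2.2), $E[1/D]=E[X/Y]\,E[1/D]$. Since $E[X/Y]<1$, $D=\infty$ almost surely. So $F$ is steep at $0$, and condition (a) of Definition 4.1 fails. The case $m>\frac12$ follows by reflection.

(ii) Lemma 3.4 gives (a). If $\mu$ is a point mass, then $F\in\mathcal D$. Otherwise Propositions 3.2 and 3.3 give (b).

Finally, $F=\lambda$ exactly when the mean and all the variables equal $\frac12$. This has probability $\mu_0(\{\frac12\})$ if $\mu=\delta_{1/2}$, and probability $0$ otherwise. □

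The next theorem covers all pairs, proper or not. Note that $B_{(\mu_0,\mu)}$ is carried by point masses exactly when $\mu=\delta_0$ or $\mu_0(\{0,1\})=1$. It is then the law of $\delta_Z$, where $Z$ has law $\mu_0$.

**Theorem 4.6.** *$B_{(\mu_0,\mu)}$ is a Dubins–Freedman prior if and only if one of the following holds.*

(i) *$\mu_0=\mu=\delta_{1/2}$.*

(ii) *$B_{(\mu_0,\mu)}$ is carried by point masses, and a variable $Z$ with law $\mu_0$ satisfies*

$$Z\overset d=(1-V)Z+V\varepsilon \tag{4.3}$$

*for some random $(V,\varepsilon)\in(0,1]\times\{0,1\}$ independent of $Z$.*

*Proof.* In case (i), take $\nu=\delta_{(1/2,1/2)}$. In case (ii), let $\nu$ be the law of

$$(X,Y)=\begin{cases}(1-V,\,1)&\text{if }\varepsilon=0,\\(V,\,0)&\text{if }\varepsilon=1.\end{cases}$$

Every base measure on the two horizontal edges of the square arises in this way. For the law of $\delta_Z$, equation (2.2) is then precisely (4.3). This proves sufficiency.

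For necessity, suppose $B:=B_{(\mu_0,\mu)}=P_\nu$. If the pair is proper, Theorem 4.5 gives $B(\{\lambda\})=1$, which is (i). So assume it is not proper. Then the probability $q$ that $F$ is a point mass is positive.

Let $a=P[0<Y<1]$. If $a=0$, Lemma 2.4 (i) shows that $P_\nu$ is carried by point masses, and (ii) follows from the first paragraph. Assume $a>0$.

Under $B$, almost surely $F$ has an atom at $0$ only if $F=\delta_0$, and likewise at $1$. To see this, condition on a mean $m\in(0,1)$. If $\mu(\{0\})=0$, then $F$ is continuous. If $\mu(\{0\})>0$, the sequence of leftmost cells almost surely terminates. The last of them has all its mass at an interior point, so there is no atom at $0$.

Suppose first that $B(\{\delta_0\})>0$. The event $\{0<Y<1,\ F_0=\delta_0\}$ has positive probability, and on it $F_0*_{X,Y}F_1$ has an atom at $0$. That distribution must then be $\delta_0$, which forces $F_1=\delta_0$. Since $F_1$ is independent of the event, $B(\{\delta_0\})=1$. So (ii) holds with $V=1$ and $\varepsilon=0$. The case $B(\{\delta_1\})>0$ is symmetric.

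In the remaining case there is almost surely no atom at either endpoint, so $0<X<1$ almost surely. If $0<Y<1$, then $F_0*_{X,Y}F_1$ can be a point mass only when $F_0=\delta_1$, which has probability $0$. If $Y\in\{0,1\}$, it is a point mass exactly when the copy receiving all the mass is one. Hence $q=(1-a)q$, a contradiction. □

**Example 4.7.** Let $\nu=\frac12\delta_{(1/2,0)}+\frac12\delta_{(1/2,1)}$. Then $P_\nu=B_{(\lambda,\delta_0)}$, contrary to the conjecture as stated.

More generally, $B_{(\mu_0,\delta_0)}$ is a Dubins–Freedman prior whenever $\mu_0$ is a beta distribution with parameters $(\alpha,\beta)$. Indeed, (4.3) is then the identity of Sethuraman (1994), with $V$ beta$(1,\alpha+\beta)$, $P[\varepsilon=1]=\alpha/(\alpha+\beta)$, and $V,\varepsilon$ independent.

For discrete priors, inequality cannot in general be improved to singularity.

**Example 4.8.** Let $\mu_0=\mu=\frac12\delta_0+\frac12\delta_{1/2}$, so that $B_{(\mu_0,\mu)}$ is not a Dubins–Freedman prior. By (2.1) and Hill and Monticino (1998, Theorem 3.8 (ii)), it is carried by the countable set $\mathcal Q$ of distributions with finitely many atoms, all with rational locations and masses.

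Let $\nu$ charge every rational point of the square except $(0,0)$ and $(1,1)$. The points $(0,1)$ and $(1,0)$ show that $P_\nu$ charges $\delta_0$ and $\delta_1$. It then charges $\delta_x=F_0*_{x,0}\delta_0$ for each rational $x\in(0,1)$. Dividing at a rational point between two atoms shows, by induction, that it charges every member of $\mathcal Q$. Thus $B_{(\mu_0,\mu)}\ll P_\nu$.

## 5. Applications.

**Pólya Trees.** Fix nested binary partitions of $[0,1]$ into nondegenerate intervals whose lengths tend to $0$. A Pólya tree divides the mass of each interval between its two parts by independent nondegenerate beta variables (cf. Mauldin, Sudderth and Williams (1992)).

**Corollary 5.1.** *Every such Pólya tree prior gives probability $0$ to $\mathcal S$.*

*Proof.* By the zero-one law, $\mathcal H$ has probability $0$ or $1$, and only the second case needs proof. Let $J_0,J_1$ be the closures of the first two intervals. Given all the beta variables except the one dividing $J_i$, the mean is a nonconstant affine function of that variable. Apply Proposition 4.2. □

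**Constructions with More Than Two Pieces.** The proof of Theorem 4.5 used $N=2$ only for priors with constant mean. The next theorem shows that this use was essential.

**Theorem 5.2.** *Let $(\mu_0,\mu)$ be proper. If $B_{(\mu_0,\mu)}$ is self-similar, then $\mu_0$ is a point mass. For $\mu_0=\delta_m$, put*

$$\kappa=\mu(\{m\})+\mu(\{1-m\}).$$

(i) *If $\kappa>0$, then $B_{(\delta_m,\mu)}$ is self-similar.*

(ii) *If $\kappa\ge1$ and $\mu$ is not a point mass, then it is self-similar with $N<\infty$ almost surely.*

(iii) *Suppose $\mu$ has a nonzero absolutely continuous part. Then self-similarity requires $\kappa>0$, self-similarity with $N<\infty$ almost surely requires $\kappa\ge1$, and $N$ cannot be bounded.*

Part (iii) rests on two lemmas. In both, $\mu$ is carried by $(0,1)$ and has a nonzero absolutely continuous part.

**Lemma 5.3.** *If $t,x\in(0,1)$ and $x$ is lopsided for $B_{(\delta_t,\mu)}$-almost all $F$, then $x=t$.*

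*Proof.* Suppose $x\ne t$. Then $x$ lies in a cell $I$ of generation $1$, at a fixed relative distance $v\in(0,1)$ from its inner endpoint. If $\xi_I\ne v$, the corresponding relative distance in the cell of generation $2$ containing $x$ is

$$v'=1-v/\xi_I\quad\text{if }\xi_I>v,\qquad v'=\frac{v-\xi_I}{1-\xi_I}\quad\text{if }\xi_I<v.$$

Both expressions have nonzero derivative in $\xi_I$, so the law of $v'$ has a nonzero absolutely continuous part. Given $\xi_I$, the oriented shape of that cell has law $B_{(\mu,\mu)}$. By Proposition 3.3 and Fubini's theorem, $P[x\notin L(F)]>0$. □

For a nondegenerate closed interval $J$, let $K(J)$ be the smallest cell of $F$ containing $J$.

**Lemma 5.4.** *Let the law of $F$ be absolutely continuous with respect to $B_{(\delta_m,\mu)}$, where $0<m<1$. Suppose a random nondegenerate closed interval $J$, the values of $F$ off $J$, and a variable $t\in(0,1)$ are $\mathcal G$-measurable. If $F_J$ has conditional law $B_{(\delta_t,\mu)}$ given $\mathcal G$, then $K(J)$ is $\mathcal G$-measurable and almost surely has the same barycenter as $J$.*

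*Proof.* The mass and barycenter of $J$ are $\mathcal G$-measurable. Together with $F$ off $J$, they determine the barycenter of every interval containing $J$. Descending from $[0,1]$ shows that $K(J)$ and its barycenter $c$ are $\mathcal G$-measurable.

By minimality of $K(J)$, $c$ is interior to $J$. By Proposition 3.2, $c$ is almost surely lopsided. Lemma 5.3, applied conditionally on $\mathcal G$, shows that its relative position in $J$ is $t$. □

*Proof of Theorem 5.2.* If the prior is self-similar and $\mu_0$ is not a point mass, Corollary 4.3 and Theorem 4.5 (ii) give $F=\lambda$ almost surely. This is a contradiction, so let $\mu_0=\delta_m$.

Call a cell $I\ne[0,1]$ *regenerating* if $b(F_I)=m$. A right child is regenerating when $\xi_I=m$, and a left child when $\xi_I=1-m$. Let $\mathcal T$ consist of the cells contained in no regenerating cell. It is a Galton–Watson tree with mean offspring $2-\kappa$.

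(i) Let $z\in\{m,1-m\}$ be an atom of $\mu$, and let $u_n$ be the total mass of the cells of generation $n$ in $\mathcal T$. Condition on the variables through generation $n$, and consider one of these cells. With probability $\mu(\{z\})^6$, its two children and four grandchildren all have variable $z$. By (2.1), each child then divides its mass in the proportions $z$ and $1-z$, and one of its two parts is regenerating. Therefore

$$E[u_{n+2}]\le\big(1-\mu(\{z\})^6\min\{z,1-z\}\big)E[u_n].$$

So the maximal regenerating cells $J_i$ almost surely have total mass $1$. List them by generation, and from left to right within a generation. There are at least two.

These cells and their masses are determined without examining any variable strictly inside them. Given the $J_i$ and their masses, the shapes $F_{J_i}$ are therefore iid with law $B_{(\delta_m,\mu)}$. This is the required scheme.

(ii) The mean offspring of $\mathcal T$ is at most $1$, and the probability of no offspring is $\mu(\{m\})\mu(\{1-m\})>0$. So $\mathcal T$ is almost surely finite, and the scheme above has $N=|\mathcal T|+1$.

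(iii) Take any scheme generating $B_{(\delta_m,\mu)}$, and build $F$ from it as in Definition 2.6. The main step is to show that each $J_i$ is a cell of $F$.

Fix $i$ with $P[i<N]>0$, condition on $i<N$, and write $J=J_i$. Let $\mathcal G$ be generated by the scheme and the $F_j$ with $j\ne i$. By Lemma 5.4, $K(J)$ is $\mathcal G$-measurable and has the same barycenter $c$ as $J$.

Let $J^-,J^+$ be the parts of $J$ to the left and right of $c$. Let $\eta^-,\eta^+$ be the variables of generation $1$ of $F_i$. They are iid with law $\mu$ and independent of $\mathcal G$.

Apply Lemma 5.4 to $J^+$, with $t=\eta^+$ and with $\mathcal G$ enlarged by $\eta^+$ and $F_{J^-}$. The cell $K(J^+)$ lies in the right child of $K(J)$, so it has left endpoint $c$. It contains $J^+$ and has the same barycenter. Since $F$ is strictly increasing, $K(J^+)=J^+$. In the same way $J^-$ is a cell. Because $c$ is the barycenter of $J$,

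$$\int_{J^-}(c-x)\,dF(x)=\int_{J^+}(x-c)\,dF(x). \tag{5.1}$$

Such an equality is exceptional for adjacent cells which are not siblings. Fix the positions in the binary tree of two cells $I'=[a,c]$ and $I=[c,d]$, where $c$ is the barycenter of a cell $K$ and $I$ is not a child of $K$. The inner endpoint of $I$ is then $d$, so

$$\int_I(x-c)\,dF(x)=F(I)(1-\xi_I)|I|.$$

With all other variables fixed, (2.1) shows that this is strictly decreasing in $\xi_I$. The corresponding integral over $I'$ does not involve $\xi_I$. Thus the two agree for at most one value of $\xi_I$. By Fubini's theorem, almost surely they agree only if $\xi_I$ is an atom of $\mu$. This holds simultaneously for the countably many pairs of positions, and also with left and right interchanged.

If $K(J)\ne J$, one of $J^\pm$ is not a child of $K(J)$, and its variable as a cell of $F$ is $1-\eta^\pm$. By (5.1), on this event almost surely one of $1-\eta^-$ and $1-\eta^+$ is an atom of $\mu$. But the event $\{K(J)\ne J\}$ is independent of $(\eta^-,\eta^+)$, and with positive probability neither number is an atom. Hence $K(J)=J$ almost surely.

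Every $J_i$ is therefore a regenerating cell, which forces $\kappa>0$. If $N<\infty$, the $J_i$ cover $[0,1]$, and every member of $\mathcal T$ is one of their $N-1$ proper ancestors. So $|\mathcal T|\le N-1$. Almost sure finiteness of $\mathcal T$ requires $2-\kappa\le1$. Finally, $|\mathcal T|$ is unbounded, since each child fails to regenerate with positive probability. □

**Example 5.5.** For $0\le p<1$, let

$$\Pi_p=B_{(\delta_{1/2},\,p\delta_{1/2}+(1-p)\lambda)}.$$

By Hill and Monticino (1998, Proposition 3.11), the support of $\Pi_p$ consists of all distributions with mean $\frac12$. By Theorem 4.5, $\Pi_p$ is singular to every mixture of Dubins–Freedman priors.

Here $\kappa=2p$. So $\Pi_0$ is generated by no scheme at all. For $0<p<\frac12$, $\Pi_p$ is self-similar, but every scheme generating it has infinitely many pieces with positive probability. For $p\ge\frac12$, finitely many pieces suffice. When $p>\frac12$, the scheme constructed above has

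$$P[N=2]=p^2,\qquad E[N]=\frac{2p}{2p-1}.$$

As $p\uparrow1$, this scheme chooses a single point on the graph with probability tending to $1$, and its expected number of points tends to $1$. Its prior is nevertheless exactly an SBA prior on continuous distributions.

**Remark.** The necessity statements in Theorem 5.2 (iii) are proved only when $\mu$ has a nonzero absolutely continuous part. Theorems 4.5 and 4.6 do not use that hypothesis.
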